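# Exact gNodeB Sleep Control for Heterogeneous Cells Is EXPTIME-Hard Even If Only One gNodeB Must Stay On

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 5G cluster saves energy by turning off up to $K$ of its $M$ gNodeBs (gNBs). In the model of Shen, Shao, Cao and Lu, loads are independent across cells and i.i.d. over time, and the problem splits into single-cell problems when $K=M$. This paper asks what happens at $K=M-1$, where the only requirement is that some gNB be on. For heterogeneous cells with linear cost and common power parameters, we prove that comparing the minimum average cost with a given number is EXPTIME-complete for tabulated loads and EXPTIME-hard for mixed Poisson loads. Computing the actions of any exactly optimal stationary policy is also EXPTIME-hard, so no polynomial-time algorithm can do it. These results concern exact optimization: the hard instances have exponentially small cost differences, and their cells are almost identical. For exactly identical cells with tabulated loads, we show that a multi-threshold policy is optimal for every $K$ and can be computed in polynomial time.

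## I. Introduction

### A. Background

A lightly loaded gNB can hand its users to an umbrella station, the ng-eNB, and go to sleep. Waking it costs energy, so each decision affects later ones. The ng-eNB can cover only a limited number of cells, so each decision also affects the other gNBs.

Shen et al. [1] model this as a Markov decision process (MDP) in which at most $K$ of $M$ gNBs may be off. They observe that value iteration takes time exponential in $M$, and they turn to greedy and index policies. A large state space does not prove that a problem is hard, however. When $K=M$, the state space is at its largest and the cells can be optimized separately.

The next case, $K=M-1$, forbids just one of the $2^M$ actions. We ask whether the optimal policy is still tractable there.

### B. Prior arts

Static base station switching problems are often NP-hard [2]. The model of [1] has none of their coverage or user-association structure. It is a restless bandit in the sense of Whittle [3].

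The closest complexity results are those of Papadimitriou and Tsitsiklis [4], who proved that restless bandits are PSPACE-hard and that queueing network control is EXPTIME-complete; see also the review [5]. Planning in general succinctly described MDPs is EXPTIME-complete [6]. These reductions write a computation into the transition rules, and so do not apply here. In [1], the next load depends on neither the past nor the action, and the next ON/OFF mode is whatever the controller chooses.

On the positive side, Guha et al. [7] give a constant-factor approximation for a class of restless bandits with switching costs. Zhang et al. [8] obtain asymptotically optimal policies for heterogeneous arms under a mixing assumption. Jiang et al. [9] establish threshold structure for sleeping servers that share a queue.

### C. Contributions

We prove that exact sleep control with $K=M-1$ is EXPTIME-hard, even with linear cost and a switching power common to all gNBs (Theorem 2). The resulting lower bound on running time needs no unproven assumption. Unless EXPTIME $=$ PSPACE, some clusters do not even have an optimal policy of polynomial circuit size (Corollary 8).

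Heterogeneity is essential. For identical cells with tabulated loads, we compute an optimal policy in polynomial time for every $K$ and every cost function (Theorem 1). Yet the cells in our hard instances are all exponentially close to one fixed three-point law.

The main step uses the small risk that every ON cell will want to sleep. This risk is a product over the ON cells. Combined with small linear costs, it confines the controller to the solutions of an arbitrary system of linear equations.

The other ingredients build on earlier ideas. We use the interactive proofs of Goldwasser, Kalai and Rothblum [10], which rest on the sum-check protocol [11]. Encoding a computation as a walk through subset-sum solutions appears, without randomness, in Cardinal et al. [12].

Section II gives the model, and Section III presents the two theorems. Section IV builds an auxiliary control problem, which Section V embeds in a cluster. Section VI concludes.

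**Notations.** For numbers $w_m$ and a set $A$ of cells, $w(A)=\sum_{m\in A}w_m$. Symmetric difference is written $\triangle$. The span of a function is its maximum minus its minimum.

## II. System Model

### A. Problem formulation

Time is divided into segments of length $T_s$. At the start of segment $t$, the controller sees the previous modes and the residual user counts $\widetilde n_m^t$. It chooses modes $a_m^t\in\{0,1\}$, where $1$ means ON, subject to $\sum_m a_m^t\ge M-K$.

With $\overline\lambda_m$ denoting its mean arrival rate, cell $m$ consumes the power

$$
\begin{cases}
\mathcal P_{\rm static}+(\widetilde n_m^t+\overline\lambda_mT_s)\mathcal P_d+(1-a_m^{t-1})\mathcal P_{\rm switch},&a_m^t=1,\\
(\widetilde n_m^t+\overline\lambda_mT_s)\mathcal P_e,&a_m^t=0.
\end{cases}
$$

Its cost is a non-decreasing function $f$ of this power. As in the MDP of [1], the counts are independent across cells and segments, with laws that depend only on $m$.

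Let $\overline C^*$ be the minimum long-run average of the total cost. An *optimal policy* is a map from states to actions that attains $\overline C^*$ from every initial state.

**Definition 1 (Instances).** All input numbers are rational and written in binary.

1. In a *tabulated instance*, each $\widetilde n_m$ has finite support. The input lists the probabilities and the resulting costs.
2. In a *Poisson instance*, $f(x)=x$ and the loads follow the law of [1]. In each segment, cell $m$ draws a rate $\lambda_j$ with probability $p_{m,j}$, and $\widetilde n_m$ is Poisson with mean $\lambda_j(1-e^{-\mu_mT_s})/\mu_m$. Here $\overline\lambda_m=\sum_jp_{m,j}\lambda_j$.

### B. The Bellman equation on ON sets

Let $A$ be the set of gNBs that were ON in the last segment. Let $Z_m$ be the current ON cost of cell $m$ minus its OFF cost. This depends on $\widetilde n_m$ and on whether $m\in A$. Define

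$$
\mathcal Bh(A)=\mathbb E\min_{|A'|\ge M-K}\{Z(A')+h(A')\}. \tag{1}
$$

Averaged over the loads, the Bellman equation reads

$$
g^*+h^*=\mathcal Bh^*,\qquad g^*=\overline C^*-C_{\rm off}, \tag{2}
$$

where $C_{\rm off}$ is the sum of the expected OFF costs.

The span of $\mathcal Bh$ is at most $\Delta$, the sum over cells of the largest cost increase caused by a wake-up. Brouwer's theorem, applied modulo constants, therefore gives a solution of (2). We use the following standard facts [13].

- **(F1)** The operator is monotone and commutes with adding constants. If $\mathcal Bh\le g+h$, then $g^*\le g$, and likewise with both inequalities reversed.
- **(F2)** Choosing minimizers in (1) with $h=h^*$ gives an optimal policy.
- **(F3)** Suppose that $g^*+h\le\mathcal Bh$ and that $A$ is recurrent under an optimal policy. Then equality holds at $A$, and the policy chooses a minimizer in (1) there for every load vector of positive probability.

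Fact (F3) follows by averaging the inequality over a stationary law of the policy.

When $f(x)=x$, choose units with $\mathcal P_{\rm switch}=2$, and put

$$
X_m=\mathcal P_{\rm static}-(\mathcal P_e-\mathcal P_d)(\widetilde n_m+\overline\lambda_mT_s). \tag{3}
$$

Since $2|A'\setminus A|=|A\triangle A'|+|A'|-|A|$, adding $|A|$ to $h(A)$ turns $\mathcal B$ into

$$
\mathcal Th(A)=\mathbb E\min_{|A'|\ge M-K}\{X(A')+|A\triangle A'|+h(A')\}. \tag{4}
$$

The value $g^*$ and facts (F1)–(F3) are unchanged.

## III. The Optimal Policy

### A. Identical cells

**Theorem 1 (Structure and computation for identical cells).** *Consider a tabulated instance with identical cells, any $f$ and any $K$. There are thresholds $\Gamma_1\ge\dots\ge\Gamma_M$, with $\Gamma_i=+\infty$ for $i\le M-K$, for which the following policy is optimal. Sort the cells so that $Z_{(1)}\le\dots\le Z_{(M)}$, and let the cell of rank $i$ be ON exactly when $Z_{(i)}\le\Gamma_i$. The thresholds and $\overline C^*$ can be computed in polynomial time.*

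*Proof.* Let $h(A)=h(|A|)$ be convex in $|A|$. Set $\Gamma_i=h(i-1)-h(i)$ for $i>M-K$, and $\Gamma_i=+\infty$ otherwise. The best action of a given size consists of the cells with the smallest $Z_m$, and $Z_{(i)}-\Gamma_i$ is non-decreasing in $i$. The stated rule therefore attains the minimum in (1), and

$$
\mathcal Bh(A)=h(M)+\sum_{i=1}^M\mathbb E\min\{Z_{(i)},\Gamma_i\}. \tag{5}
$$

We show that (5) is convex in $j=|A|$. Put $n(x)=|\{m:Z_m\le x\}|$ and $r(x)=|\{i:\Gamma_i>x\}|$. For $x_0$ below all the values involved,

$$
\sum_i\min\{Z_{(i)},\Gamma_i\}=Mx_0+\int_{x_0}^\infty(r(x)-n(x))^+\,dx .
$$

The count $n(x)$ is a sum of independent Bernoulli variables, $j$ with some parameter $p$ and $M-j$ with some parameter $p'$. For convex $\psi$, the second difference in $j$ of $\mathbb E\psi(n(x))$ equals $(p-p')^2$ times an expected second difference of $\psi$, and is non-negative. Hence $\mathcal B$ preserves convexity. Brouwer's theorem gives a convex solution of (2), and (F2) gives the structure.

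For each $j$, the laws of the $Z_{(i)}$ are explicit binomial sums. Replace each term $\min\{z,\Gamma_i\}$ in (5) by a new variable bounded above by both arguments. The conditions "$h$ is convex and $g+h\le\mathcal Bh$" then become a linear system of polynomial size. Maximizing $g$ yields $g^*$.

Now fix $g=g^*$. For each size $j_0$, maximize $\sum_jh(j)$ with the added constraints that $h(j_0)=0$ and that the span is at most $\Delta$. Suppose that $j_0$ is the size of a set that is recurrent under an optimal policy, and let $h$ be a maximizer. By (F1) and (F3), $\mathcal Bh-g^*$ is feasible. It dominates $h$, so it equals $h$. Thus one of these $K+1$ linear programs returns a solution of (2), which we recognize by substitution. ∎

Each experiment in [1] specifies one traffic law for all cells. Once the user counts are truncated and tabulated, Theorem 1 supplies the optimal benchmark, including for the 12-cell clusters where [1] has none.

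### B. Heterogeneous cells

**Theorem 2 (Complexity of keeping one gNB on).** *Let $f(x)=x$ and $K=M-1$, and let all cells share the same power parameters.*

1. *Deciding whether $\overline C^*$ is at most a given rational is EXPTIME-complete for tabulated instances and EXPTIME-hard for Poisson instances.*
2. *For either type of instance, select any optimal policy for each instance. Computing its action, given the instance and a state, is EXPTIME-hard.*

*Hardness holds with four load values, respectively four arrival rates, per cell. It holds even if $\mathcal P_{\rm switch}=2$ and each $X_m$ can be coupled, with mean absolute error at most $2^{-M}$, to a variable equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.*

By the time hierarchy theorem, there is then an $\epsilon>0$ such that neither task can be done in time $O(2^{L^\epsilon})$ on inputs of length $L$. The next two sections prove Theorem 2.

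## IV. The Auxiliary Problem

Fix a language in EXPTIME and an input $\omega$. Let $\sigma=1$ if $\omega$ belongs to the language, and $\sigma=0$ otherwise. From now on, "polynomial" means polynomial in $|\omega|$.

### A. The coin game

**Definition 2 (Coin game).** Positions are bit strings of a fixed length. A circuit specifies a set $\mathcal R$ of triples of positions. In one round, a player at position $u$ chooses a triple $(u,u_1,u_2)\in\mathcal R$, and a fair coin sends the player to $u_1$ or $u_2$. If there is no such triple, the game stops.

**Lemma 3.** *In polynomial time one can construct an integer $T\ge2$ and two nonempty coin games $\mathcal R_0,\mathcal R_1$, whose positions begin with the bits $0$ and $1$ respectively, with the following properties.*

1. *The game $\mathcal R_\sigma$ has a nonempty safe set: a set of positions, each of which starts a triple contained in the set.*
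2. *In $\mathcal R_{1-\sigma}$, no strategy completes $T$ rounds with probability above $1/2$, from any position.*

*Proof.* See Appendix A. ∎

### B. The locked walk

**Definition 3 (Locked walk).** Let $\mathcal L\subseteq\{0,1\}^n$ be the nonempty solution set of a system of integer linear equations. Let $r_1,\dots,r_n$ be positive integers, and let $y_1,y_2$ be two distinguished variables. In each segment, variable $i$ is independently *unlocked* with probability $16^{-r_i}$. The controller sees which variables are unlocked and may move to any member of $\mathcal L$ by changing only those. It earns $1$ for each of $y_1,y_2$ that changes.

Let $W_t(v)$ be the maximum expected reward in $t$ segments from $v$, and let $G\le2$ be the maximum average reward.

Put $k=\sum_ir_i$. All variables are unlocked together with probability $16^{-k}$, so every solution can be reached from every other. Hence [13] there is a function $\phi$ with

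$$
G+\phi(v)=\mathbb E\max_{v'}\{\|y'-y\|_1+\phi(v')\},\qquad 0\le\phi\le2\cdot16^k, \tag{6}
$$

where the maximum is over the permitted moves. The bound follows by normalizing $\min\phi=0$ and evaluating the equation at a minimizer.

**Proposition 4 (The walk plays the game).** *Let $\mathcal R$ be $\mathcal R_1$ or $\mathcal R_0\cup\mathcal R_1$, and put $Q=64T^2$. In polynomial time one can construct an integer $N$ and a locked walk with $k$ polynomial. Each $v\in\mathcal L$ determines, in polynomial time, a position that occurs in $\mathcal R$. Moreover:*

1. *If $\mathcal R\supseteq\mathcal R_\sigma$, then $NG\ge Q-1$.*
2. *If the position of $v$ begins with $1-\sigma$, then $W_N(v)\le Q-15$.*

*Proof.* See Appendix B. ∎

## V. The Hard Cluster

### A. Construction

Take a walk from Proposition 4, and set $M=2k$ and $K=M-1$. Give variable $i$ a group of $2r_i$ cells. For $v\in\mathcal L$, let $A(v)$ contain the first half of group $i$ if $v_i=1$, and the second half otherwise. The sets $A(v)$ are called *legal*, and they all have size $k$. A nonempty set is *small* if its size is below $k$, and *large* otherwise.

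For each of $y_1,y_2$, mark one cell in each half of its group. Let $\beta_m=1$ for the four marked cells and $\beta_m=0$ for the others. Then $\beta(A(v)\setminus A(v'))$ is the reward of the move from $v$ to $v'$.

Legality is a system of integer linear equations in the indicator vector of $A$. Choose an integer $B$ larger than the absolute value of every possible residual, multiply the $i$-th equation by $B^i$, and add. The resulting equation $\alpha(A)=\alpha_0$ has the same solutions, since the lowest nonzero residual cannot cancel modulo $B$. Put $w_m=\gamma(k\alpha_m-\alpha_0)$, where $1/\gamma=1+\sum_m|k\alpha_m-\alpha_0|$. Then $|w(A)|\le1$ for every $A$, and for $|A|=k$,

$$
w(A)=0\ \text{ if $A$ is legal},\qquad |w(A)|\ge\gamma\ \text{ otherwise}. \tag{7}
$$

Let $\kappa_j=(3/4)^{M-j}$ and $c_0=1$. Define positive rationals by

$$
c_j=\kappa_j\sum_{i=0}^j\binom jic_i\quad(1\le j<k),\qquad c=\kappa_k\sum_{i=0}^{k-1}\binom kic_i. \tag{8}
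$$

They have polynomial bit length, and $\kappa_j\le c_j\le3\cdot2^j\max_{i<j}c_i$.

The construction has one small parameter $\eta$. *From here on, $O(\cdot)$ hides factors that are at most $2^{{\rm poly}(|\omega|)}$ and do not depend on $\eta$.* The numbers $N$, $\gamma$, $c$, $c_j$ and their reciprocals are such factors. We take $\eta=2^{-p(|\omega|)}$ for a sufficiently large polynomial $p$, and set

$$
q_m=\eta e^{w_m},\qquad \chi_m=c\eta^k(3-w_m),\qquad \delta=\frac{c\gamma^2\eta^k}{3(2N+8)}.
$$

Cell $m$ draws a level $Y_m\in\{-1,0,1,2\}$ with

$$
\Pr(Y_m=-1)=\tfrac14,\qquad \Pr(Y_m=1)=\frac{1/4+\chi_m-q_m}{1+\delta\beta_m},\qquad \Pr(Y_m=2)=q_m .
$$

The *ideal cluster* has $X_m=Y_m+\delta\beta_m\mathbf 1\{Y_m=1\}$. Its probabilities are irrational, so we approximate it by an instance of Definition 1.

**Lemma 5.** *In polynomial time one can construct a tabulated instance and a Poisson instance, as in Theorem 2, whose variables (3), written $\widehat X_m$, have the following properties.*

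1. *They can be coupled to the ideal variables with $\sum_m\mathbb E|\widehat X_m-X_m|\le\eta^{k+1}$.*
2. *For each possible ideal vector $X$, one can compute in polynomial time a load vector of positive probability with $\|\widehat X-X\|_1\le\eta^{k+1}$.*

*Proof.* See Appendix C. ∎

To read the costs of the ideal cluster, put $\overline Y_m=\min\{Y_m,1\}$ and $\overline X_m=X_m-\mathbf 1\{Y_m=2\}$. Then $\mathbb E\overline X_m=\chi_m$, and

$$
X(A')+|A\triangle A'|=\overline X(A)+\ell(A')-\delta b(A'), \tag{9}
$$

where

$$
\begin{aligned}
\ell(A')&=|\{m\in A':Y_m=2\}|+\sum_{m\in A'\setminus A}(1+\overline Y_m)+\sum_{m\in A\setminus A'}(1-\overline Y_m),\\
b(A')&=\sum_{m:Y_m=1}\beta_m\big(\mathbf 1\{m\in A\}-\mathbf 1\{m\in A'\}\big).
\end{aligned}
$$

The loss $\ell$ is a non-negative integer, and $|b|\le4$.

Call a cell *free* if it is ON with $Y_m=1$ or OFF with $Y_m=-1$. This has probability $1/4+O(\eta)$, and switching a free cell causes no loss. Call $Y_m=2$ a *spike*. A spiking cell must be OFF to avoid a loss.

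The constraint matters when spikes empty the ON set. From a set of size $k$, this happens at a rate of about $c\eta^ke^{w(A)}$. The means $\chi_m$ cancel the linear term of this exponential, leaving a penalty that vanishes only on legal sets. The next subsection makes this precise.

### B. Upper and lower bounds

Let $\mathcal T$ be the operator of either instance in Lemma 5. Put $q_A=\prod_{m\in A}q_m$ and $C_0=c\eta^k(3k+1)$. For large $A$, define

$$
\Pi(A)=\begin{cases}e^{w(A)}-1-w(A),&|A|=k,\\ 3(|A|-k)-1-w(A),&|A|>k.\end{cases}
$$

We have $e^x-1-x\ge x^2/3$ on $[-1,1]$. By (7), $\Pi=0$ on legal sets, and $\gamma^2/3\le\Pi\le3k$ on all other large sets.

For large $A$, also define

$$
\mathcal Fh(A)=\mathbb E\min_{A'}\{h(A')-\delta\beta(A\setminus A')\}.
$$

Here each cell is independently free with probability exactly $1/4$, and $A'$ ranges over the large sets that differ from $A$ only in free cells. All cells of group $i$ are free with probability $16^{-r_i}$. The moves of $\mathcal F$ between legal sets are therefore exactly those of the locked walk.

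**Lemma 6 (Expansion of the Bellman operator).** *Let $\theta=1\pm\sqrt\eta$. Suppose that $h(A)=\theta^{|A|}c_{|A|}q_A$ on small sets and $h=O(\eta^k)$ on large sets.*

1. *For small $A$, the difference $\mathcal Th(A)-h(A)$ has the sign of $1-\theta$ and absolute value at least $\eta^{k-1/3}$.*
2. *For large $A$,*

$$
\mathcal Th(A)=C_0+c\eta^k\Pi(A)+\mathcal Fh(A)+O(\eta^{k+1/2}). \tag{10}
$$

*Proof.* See Appendix D. ∎

We apply the lemma to the following functions, where $0\le t\le N$.

| | small $A$ | legal $A(v)$ | other large $A$ |
|---|---|---|---|
| $h^+$ | as in Lemma 6, $\theta=1+\sqrt\eta$ | $-\delta\phi(v)$ | $H=4^M(3kc\eta^k+2\delta)$ |
| $h_t$ | as in Lemma 6, $\theta=1-\sqrt\eta$ | $-\delta W_t(v)$ | $4\delta$ |

Since $\eta^k=O(\delta)$, our choice of $\eta$ makes the error in (10) at most $\xi=\delta/N$ for all these functions. It also gives $\eta^{k+1}\le\delta$.

Let $g^*+h^*=\mathcal Th^*$, and normalize $h^*$ so that $\min_A(h^*-h_0)=0$.

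**Proposition 7 (Bounds on the optimal cost).** *If $\mathcal R\supseteq\mathcal R_\sigma$, then*

$$
N(g^*-C_0)\le-\delta(Q-2). \tag{11}
$$

*In all cases, for every $A$,*

$$
N(g^*-C_0)+h^*(A)\ge h_N(A)-\delta. \tag{12}
$$

*Proof.* We first check that $\mathcal Th^+\le h^++C_0-\delta G+\xi$.

- On small sets this follows from part 1 of Lemma 6.
- On legal sets, restricting to legal moves and using (6) gives $\mathcal Fh^+\le h^+-\delta G$.
- From another large set, move to a legal set if all cells are free, and stay otherwise. This gives $\mathcal Fh^+\le(1-4^{-M})H$, so $c\eta^k\Pi+\mathcal Fh^+\le H-2\delta\le H-\delta G$.

By (F1), $g^*\le C_0-\delta G+\xi$. Proposition 4 now gives (11).

Next we check that $\mathcal Th_t\ge h_{t+1}+C_0-\xi$ for $t<N$.

- On small sets this again follows from part 1 of Lemma 6.
- From a legal set, a move to an illegal large set has value at least $4\delta-4\delta=0$, while staying has value at most $0$. Hence $\mathcal Fh_t=h_{t+1}$.
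- On other large sets, $\mathcal Fh_t\ge-\delta(2N+4)$ and $c\eta^k\Pi\ge\delta(2N+8)$. Their sum is at least $4\delta=h_{t+1}$.

Iterating, $Ng^*+h^*=\mathcal T^Nh^*\ge\mathcal T^Nh_0\ge h_N+NC_0-\delta$. ∎

### C. Hardness of the optimal cost and the optimal action

*Proof of Theorem 2.* **Part 1.** Use $\mathcal R=\mathcal R_1$. If $\sigma=1$, then (11) holds. If $\sigma=0$, then $W_N\le Q-15$ everywhere. Evaluating (12) at a set where $h^*=h_0$ then gives

$$
N(g^*-C_0)\ge-\delta(Q-14).
$$

The two cases are separated by $12\delta/N$. Since $C_{\rm off}$ can be computed to polynomially many bits, we can compute a rational threshold for $\overline C^*$ between them. This proves hardness. A tabulated instance is a finite MDP of exponential size, so linear programming [13] puts its decision problem in EXPTIME.

**Part 2.** Use $\mathcal R=\mathcal R_0\cup\mathcal R_1$, so that (11) holds. Together with (12) at a set where $h^*=h_0$, this gives $g^*=O(\eta^k)$. We need two facts about $h^*$.

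First, $\min h^*\le4\delta$. If $h^*(A)=h_0(A)$ at a small set, then

$$
g^*\ge\mathcal Th_0(A)-h_0(A)\ge\eta^{k-1/3},
$$

which is impossible. So equality occurs at a large set, where $h_0\le4\delta$.

Second, the span of $h^*$ is $O(\eta)$. At a maximizer of $h^*$, consider moving to a minimizer when all cells are free, and staying otherwise. All cells are free with probability at least $5^{-M}$, and the expected loss is $O(\eta)$. By (9) and Lemma 5, $g^*\le O(\eta)-5^{-M}\operatorname{span}(h^*)$, which proves the claim.

Now fix any optimal policy and a recurrent ON set. Below, each vector of levels stands for the nearby load vector given by Lemma 5.

Consider $Y_1=-1$ and $Y_m=2$ for all $m>1$. The action $\{1\}$ has loss $0$, and every other action has loss at least $1$. By the span bound and (F3), the policy chooses $\{1\}$. Hence $\{1\}$ is recurrent.

Query the policy at the ON set $\{1\}$, with $Y_1=1$ and $Y_m=-1$ for all $m>1$. All cells are free, so every action has $\ell=0$ and $0\le b\le1$. By (F3), the chosen action $A^*$ satisfies

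$$
h^*(A^*)\le\min h^*+\delta+\eta^{k+1}\le6\delta .
$$

Then (11) and (12) give $h_N(A^*)\le-\delta(Q-9)<0$. Therefore $A^*=A(v)$ for some $v$ with $W_N(v)\ge Q-9$. By Proposition 4, the position of $v$ begins with $\sigma$. This one action decides whether $\omega$ is in the language.

Finally, each $\widehat X_m$ can be coupled to the stated three-point law with mean absolute error $O(\eta)\le2^{-M}$. ∎

One might hope to find the policy offline and store it compactly, for example as index tables or as a small neural network.

**Corollary 8 (No compact optimal policy).** *Suppose that every tabulated instance with $f(x)=x$ and $K=M-1$ has an optimal policy computed by a Boolean circuit of size polynomial in the input length. Then EXPTIME $=$ PSPACE.*

*Proof.* Take an instance from Part 1. Minimize the expected cost per segment over $t$ segments, in the form (4), over all feasible circuits of that size and all initial ON sets.

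The minimum is at most $g^*$, by averaging over a stationary law of an optimal circuit. It is at least $g^*-M/t$, because (4) bounds the span of $h^*$ by $M$.

For $t=2^{\rm poly}$, the minimum can be computed to polynomially many bits in polynomial space: enumerate the circuits, and square their transition matrices repeatedly, recomputing entries on demand. For large enough $t$ this resolves the gap $12\delta/N$. ∎

## VI. Conclusion

With linear cost and tabulated loads, exact sleep control is solvable in polynomial time when all gNBs may sleep, and it is EXPTIME-complete when one must stay on. The difficulty comes from differences between cells, since identical cells are tractable under every cap.

Our reduction uses exponentially small cost differences, and its Poisson version uses exponentially large user counts. It therefore does not conflict with the near-optimal performance of the index policy reported in [1]. We have not determined the complexity of the case $K=M-1$ at fixed or inverse-polynomial accuracy.

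## Appendix A: Proof of Lemma 3

We need a public-coin verifier for the claim "$\sigma=i$" that uses polynomial space and at most $T_0=2^{\rm poly}$ steps. It must always accept a true claim from an honest prover, and accept a false claim with probability at most $1/2$ from any prover. This is the scaled-up form of a result of [10]. We recall the construction.

Represent the computation on $\omega$ by a cellular automaton with a constant number $D$ of symbols, on a ring of $2^s$ sites, with $s$ polynomial. Arrange that site $0$ holds $\sigma$ after $2^s$ steps. Embed the symbols in a finite field $\mathbb F$ of size $2^{\rm poly}\ge2^{s+1}s(3D+2)$. The local rule is a polynomial $\varphi$ of degree less than $D$ in each argument.

Let $F_t$ be the multilinear extension of the configuration at time $t$. Let $E(z,z_1,z_2,z_3)$ be the multilinear extension of the predicate $(z_1,z_2,z_3)=(z-1,z,z+1)$. Then

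$$
F_t(z)=\sum_{z_1,z_2,z_3\in\{0,1\}^s}E(z,z_1,z_2,z_3)\,\varphi\big(F_{t-1}(z_1),F_{t-1}(z_2),F_{t-1}(z_3)\big),
$$

because both sides are multilinear in $z$ and agree on Boolean points. The verifier can evaluate $E$ and $F_0$ by direct summation.

Sum-check [11] converts a claimed value of $F_t(z)$ into a claimed value of the summand at random points $z_1,z_2,z_3$. An honest prover preserves a true claim. A false claim is rejected or stays false, except with probability at most $3sD/|\mathbb F|$.

The prover then supplies a polynomial of degree at most $2s$, said to be the restriction of $F_{t-1}$ to the quadratic curve through the three points. The verifier checks it against the summand claim and continues with its value at a random point. This adds error at most $2s/|\mathbb F|$.

Starting from "$F_{2^s}(0)=i$", the verifier reaches a claim about $F_0$ and checks it directly. The total error is at most $1/2$.

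A position of $\mathcal R_i$ consists of the bit $i$, a verifier configuration and a step counter. A deterministic step, or the reading of either prover bit, gives a triple $(u,u',u')$. A coin toss gives a triple containing both successors. These steps increment the counter and are allowed only while it is below $T_0$. An accepting configuration leads back to the initial position. There are no other triples.

For the true claim, the positions reachable with the honest prover form a safe set. For the false claim, play from any position stops or reaches the initial position within $T_0+1$ rounds. From there, completing $T_0+1$ more rounds requires acceptance. Thus $T=2T_0+2$ suffices. ∎

## Appendix B: Proof of Proposition 4

**Encoding positions.** Write $y=(y_1,y_2)$, and let $y^j$ be $y$ with bit $j$ flipped. A *record* consists of three positions $u_0,u_1,u_2$, an anchor $e\in\{0,1\}^2$ and a parity bit. It is *valid* if $(u_0,u_1,u_2)\in\mathcal R$ and its total parity is even. Under $y$, it *reads* $u_0$ if $y=e$, reads $u_j$ if $y=e^j$, and has no reading otherwise.

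The data vector $x$ holds two records, each with a flag saying whether it is active. Call $(y,x)$ *consistent* if at least one record is active, and all active records are valid and have a common reading under $y$. That reading is the *position* of $(y,x)$.

A consistent pair is *ready* if $(y^1,x)$ and $(y^2,x)$ are also consistent. We use three properties.

**(P1)** *Consistent pairs that differ in one data bit have the same position.* Parity prevents a change inside an active record. So some record is active and unchanged in both pairs.

**(P2)** *Consistent pairs $(y,x)$ and $(y^j,x)$ have positions with the same first bit. If $(y,x)$ is ready, the positions of $(y,x),(y^1,x),(y^2,x)$ form a triple of $\mathcal R$.* All these positions are read from one valid record. In a ready pair its anchor must be $y$, since otherwise one flip would leave it without a reading.

**(P3)** *Suppose that one record is active, the position is $u$, and $(u,u_1,u_2)\in\mathcal R$. Then at most $\dim x$ single-bit data changes, through consistent pairs, lead to a ready pair whose only active record holds this triple.* Write the triple into the inactive record with anchor $y$, activate it, and deactivate the other record.

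**The equations.** Build a circuit of AND and NOT gates with input $x$ and four outputs $o_e$, where $o_e=1$ exactly when $(e,x)$ is consistent. Express an AND gate with inputs $p,p'$ and output $o$ by $p+p'=2o+o'$, with a new binary variable $o'$. Express a NOT gate by $p+o=1$. Add eight binary variables $z_e,z'_e$ and the equations

$$
\sum_ez_e=1,\qquad y_j=\sum_ee_jz_e,\qquad z_e+z'_e=o_e .
$$

The solutions correspond bijectively to the consistent pairs. Passing from $(y,x)$ to $(y^j,x)$ changes exactly five variables:

$$
y_j,\quad z_y,\quad z'_y,\quad z_{y^j},\quad z'_{y^j}. \tag{13}
$$

Let $n$ be the total number of variables. Let $\tau$ be the largest power of $1/16$ not exceeding $(2^{32}Q^2n^216^n)^{-1}$. Unlock $y_1,y_2$ with probability $\tau^3$ each, data bits with probability $\tau^2$, and all other variables with probability $1/16$. Set $\nu=2^{-15}\tau^3$ and $N=Q/\nu$.

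*Offer $j$* is the event that the variables (13) are all unlocked, whether or not $(y^j,x)$ is consistent. Given the past, it has probability $\nu/2$. It is *accepted* if the controller flips $y_j$.

**Part 1.** The controller first reaches a ready pair whose only active record holds a triple inside the safe set. It waits for an offer, accepts it, uses (P3) to become ready with another such triple, and repeats.

An offer occurs with probability at least $\nu-\tau^6$ per segment. Each required data change is available with probability at least $\tau^216^{-n}$. A cycle therefore earns $1$ and has conditional mean length at most

$$
\frac1{\nu-\tau^6}+\frac{n16^n}{\tau^2}\le\frac{1+2^{16}\tau^3+n16^n\tau}{\nu}\le\frac{1+1/Q}{\nu}.
$$

Hence $NG\ge Q/(1+1/Q)\ge Q-1$.

**Part 2.** Call a segment *exceptional* if at least two bits of $(y,x)$ are unlocked. The total reward is at most the number of unlockings of $y_1$ and $y_2$. Runs with an exceptional segment among the first $N$ therefore contribute at most

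$$
2N\tau^3\,(n\tau^2+Nn^2\tau^4)\le2^{32}Q^2n^2\tau\le1
$$

to the expected reward.

It remains to bound the reward when every segment is conditioned to be non-exceptional. Segments are still independent, and we continue this process, and the policy, beyond time $N$. The two offers are now disjoint. Given the past, they have the same constant probability, which is at most $\nu/2$. The reward is the number of accepted offers.

By (P1), the position changes only at accepted offers. By (P2), its first bit remains $1-\sigma$.

Let $P_i(u)$ be the maximum probability of completing $i$ rounds of the coin game from $u$. We claim that, from position $u$, the next $i$ offers are all accepted with probability at most $(1+P_i(u))/2$. This is clear for $i=0$. For the induction step, consider the pair held when the next offer arrives.

- If it is not ready, the offer can be accepted with probability at most $1/2$.
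- If it is ready, (P2) gives a triple $(u,u_1,u_2)$. The probability is then at most $\frac12+\frac14\big(P_{i-1}(u_1)+P_{i-1}(u_2)\big)\le\frac12+\frac12P_i(u)$.

By Lemma 3, each block of $T$ offers thus contains an unaccepted offer with probability at least $1/4$. The first $Q$ offers form $64T$ blocks, so at most $Q-16T$ of them are accepted in expectation.

The number of offers in $N$ segments is binomial with mean at most $Q$. Its expected excess over $Q$ is at most $\sqrt Q=8T$. Altogether,

$$
W_N(v)\le Q-16T+8T+1\le Q-15 .
$$

∎

## Appendix C: Proof of Lemma 5

Round the probabilities of the four values of each $X_m$ to positive rationals, with total coupling error at most $\eta^{k+1}/2$. The values themselves are rational. They arise in (3) from non-negative integer counts if $\mathcal P_e-\mathcal P_d$ is the reciprocal of the denominator of $\delta$ and $\mathcal P_{\rm static}-(\mathcal P_e-\mathcal P_d)\overline\lambda_mT_s=2$. This gives the tabulated instance. Below, $X_m$ has the rounded law.

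For the Poisson instance, take $T_s=1800$ and $\mu_m=1/500$, as in [1]. A rate $\lambda$ then produces the mean count $\rho\lambda T_s$, where $\rho=(1-e^{-3.6})/3.6\in[\frac14,\frac13]$. Put

$$
\zeta=\Big(\frac{\eta^{k+1}}{12M}\Big)^2,\qquad \mathcal P_{\rm static}=20,\qquad \mathcal P_d=\zeta,\qquad \mathcal P_e=2\zeta .
$$

For each value $x$ of $X_m$, let

$$
L_m(x)=\frac{20-\mathbb EX_m}{1+\rho}-\frac{x-\mathbb EX_m}{\rho}\in[2,29].
$$

Choose a rational rate $\lambda$ with $|\zeta\lambda T_s-L_m(x)|\le\zeta$, and let cell $m$ use it with probability $\Pr(X_m=x)$.

We have $\rho L_m(x)+\mathbb EL_m(X_m)=20-x$. Given this rate, the variable $\widehat X_m=20-\zeta\widetilde n_m-\zeta\overline\lambda_mT_s$ therefore has mean within $2\zeta$ of $x$, and its variance is at most $10\zeta$. Hence $\mathbb E|\widehat X_m-X_m|\le6\sqrt\zeta$. Summing over $m$ and adding the rounding error proves part 1.

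An integer count within $1$ of its conditional mean has positive probability and gives $|\widehat X_m-x|\le3\zeta$. This proves part 2. ∎

## Appendix D: Proof of Lemma 6

By Lemma 5, passing to the ideal cluster changes $\mathcal Th$ by at most $\eta^{k+1}$, which all the error terms below absorb. For the ideal cluster, (9) gives

$$
\mathcal Th(A)=\chi(A)+\mathbb EV,\qquad V=\min_{A'\ne\emptyset}\{\ell(A')-\delta b(A')+h(A')\}.
$$

Since $h$ is positive on small sets, we always have $V\ge-O(\eta^k)$.

Put $j=|A|$, and define

$$
S=\{m\in A:Y_m=2\},\qquad U=\{m\notin A:Y_m=-1\},\qquad i=j-|S|.
$$

The sets $S$ and $U$ are independent. Each value of $S$ has probability $q_S(1+O(\eta))$, and $\Pr(U=\emptyset)=\kappa_j$.

The set $A_1=(A\setminus S)\cup U$ has $\ell=b=0$, and every set with $\ell=0$ is contained in it. There are four cases.

1. **$U=\emptyset$ and $i=0$.** Here $A_1$ is empty, so every feasible action has $\ell\ge1$. Keeping one cell of $S$ on has $\ell=1$. Thus $V=1+O(\eta)$.
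2. **$U=\emptyset$ and $1\le i<k$.** Here $h(A_1)$ has order $\eta^i$. Nonempty proper subsets of $A_1$ have values of order at least $\eta^{i-1}$, and actions with $\ell\ge1$ have values at least $1-O(\eta)$. Thus $V=\theta^ic_iq_{A\setminus S}$.
3. **$U\ne\emptyset$ and $i<k$.** Here $|A_1|\ge i+1$, so $V=O(\eta^{i+1})$.
4. **$i\ge k$.** Here $A_1$ is large, so $V=O(\eta^k)$.

Since $q_Sq_{A\setminus S}=q_A$, the first three cases contribute

$$
\kappa_jq_A\sum_{i=0}^{\min\{j,k-1\}}\binom ji\theta^ic_i+O(\eta^{j+1}) \tag{14}
$$

to $\mathbb EV$.

**Small sets.** Case 4 cannot occur, and $\chi(A)=O(\eta^{j+1})$. By (8) and (14),

$$
\mathcal Th(A)-h(A)=\kappa_jq_A\sum_{i<j}\binom ji(\theta^i-\theta^j)c_i+O(\eta^{j+1}).
$$

Every summand has the sign of $1-\theta$, and the summand $i=0$ has absolute value at least $\sqrt\eta$. The main term therefore has absolute value at least $\kappa_je^{-1}\eta^{j+1/2}$. For our choice of $\eta$, the whole difference has the same sign and absolute value at least $\eta^{j+2/3}\ge\eta^{k-1/3}$.

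**Large sets.** Expression (14) equals $c\eta^ke^{w(A)}+O(\eta^{k+1/2})$ if $j=k$, and it is $O(\eta^{k+1})$ if $j>k$. Case 4 with $S\ne\emptyset$ contributes $O(\eta^{k+1})$.

It remains to treat $S=\emptyset$. Staying at $A$ then has value $O(\eta^k)$, so neither a small set nor an action with $\ell\ge1$ attains the minimum. The remaining actions are exactly the large sets reached by switching free cells, and for them $b(A')=\beta(A\setminus A')$.

Given $S=\emptyset$, the cells are independently free with probabilities $1/4+O(\eta)$. This event therefore contributes $\mathcal Fh(A)+O(\eta^{k+1})$. Adding $\chi(A)=c\eta^k(3j-w(A))$ gives (10). ∎
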